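\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Kn}[1]{\|#1\|_{\calK}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\avg}{avg}

\title{Learning From Untrusted Batches in Nearly Linear Time,\\ With or Without an Honest Majority}
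\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the untrusted batches problem of Qiao and Valiant \cite{QV}, a distribution on $[n]$ must be learned from $N$ batches of $k$ samples, some of which are adversarial. The known efficient algorithms solve semidefinite programs and need most batches to be honest. We remove both restrictions.

When an $\eps$-fraction of the batches is replaced, we obtain error $O(\eps\sqrt{\log(1/\eps)/k})$ in time $\tO(Nk)$, which is nearly linear in the input and hides no power of $1/\eps$. This takes $O(n/\eps^2)$ batches in general, and $\tO(sd/\eps^2)$ batches for $s$-piecewise degree-$d$ distributions. Under the noisy XOR assumption, no polynomial-time algorithm improves this error bound by more than a constant factor. When only an $\alpha$-fraction of the batches is honest, a regime that Qiao and Valiant left open, we output $O(1/\alpha)$ distributions, one of which has error $\tO(1/\sqrt{\alpha k})$. The time is again $\tO(Nk)$. In polynomial time, the exponent of $1/\alpha$ can be made any positive constant.
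\end{abstract}

\section{Introduction}

We study \emph{learning from untrusted batches} \cite{QV}. Each of $N$ users reports $k$ elements of $[n]$. An honest user draws them independently from a distribution within total variation distance $\omega$ of an unknown distribution $\mu$. The other users report whatever an adversary chooses. The task is to estimate $\mu$. The model is meant for federated data, where there are very many users, each holds too little data to be useful alone, and some cannot be trusted.

If an $\eps$-fraction of users is dishonest, the best possible error is $\Theta(\omega+\eps/\sqrt k)$ \cite{QV}. Error $O(\omega+\eps\sqrt{\log(1/\eps)/k})$ is attainable in polynomial time \cite{JO20a}. Chen, Li and Moitra \cite{CLM20a,CLM20b} showed that when $\mu$ is close to a piecewise polynomial, the number of batches need only be polylogarithmic in $n$. Jain and Orlitsky \cite{JO21} then made the sample complexity nearly optimal. Three questions remain.
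\begin{description}
\item[Runtime] These algorithms solve semidefinite programs. The implementation in \cite{CLM20b} takes several minutes on a domain of size $128$. Can the problem be solved in about the time needed to read the data?
\item[Dishonest majorities] What can be learned when only a small fraction $\alpha$ of the users is honest? This is the second of the two open directions in \cite{QV}.
\item[Robustness] Is the factor $\sqrt{\log(1/\eps)}$ necessary for efficient algorithms, as suggested in \cite{CLM20b}? When the adversary may replace batches, it is necessary for statistical query algorithms \cite{KMMMU}.
\end{description}

We answer the first question affirmatively, with no loss in the error.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:i1}
Suppose that an $\eps\le0.49$ fraction of the batches is replaced. In time $\tO(Nk)$ one can estimate $\mu$ to total variation error
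\[
O\left(\omega+\eps\sqrt{\frac{\log(1/\eps)}k}+\sqrt{\frac n{Nk}}\right).
\]
If $\mu$ is $\eta$-close to an $s$-piecewise degree-$d$ distribution, then $n$ can be replaced by $s(d+1)\poly(\log n)$. This adds $O(\eta)$ to the error and a factor $\poly(d+1)$ to the time.
\end{theorem}

Without an honest majority, the dishonest users can imitate $1/\alpha-1$ other populations, so the learner must be allowed a list of answers.

\begin{theorem}[Informal, see Theorem~\ref{thm:list}]\label{thm:i2}
Suppose that an $\alpha$-fraction of the batches is honest. One can output $O(1/\alpha)$ distributions, one of which has error
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\tO(\omega+1/\sqrt k)\cdot\alpha^{-1/2}$, from $O(n/\alpha)$ batches and in time $\tO(Nk)$;
\item $\tO(p\,\omega+p^{3/2}/\sqrt k)\cdot\alpha^{-1/(2p)}$, from $n^{2p}/\alpha$ batches and in time $(Nk)^{O(p)}$, for any integer $p\ge1$.
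\end{enumerate}
For structured $\mu$, one can again replace $n$ by $s(d+1)\poly(\log n)$.
\end{theorem}

Taking $p=\lceil\log(1/\alpha)\rceil$ gives error $\tO(\omega+1/\sqrt k)$ in quasipolynomial time. Up to logarithms, this is the optimal error for $99\%$ honest users. The algorithms do not need to know $\alpha$. They partition the users, and so they also apply when there are several honest populations.

Finally, we extend the statistical query evidence to all polynomial-time algorithms.

\begin{theorem}[Informal, see Theorem~\ref{thm:hard}]\label{thm:i3}
Under the noisy XOR assumption, no polynomial-time algorithm tolerates the replacement of an $\eps$-fraction of the batches with error $o(\eps\sqrt{\log(1/\eps)/k})$, even for $\omega=0$. For $k=O(\log(1/\eps))$ the error must be $\Omega(\eps)$, which is the error of the plain empirical distribution.
\end{theorem}

Thus, as a guarantee for all $\eps$ and $k$, nearly linear time achieves all that polynomial time can.

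These results have limits. The lower bound is tight only for $k=O(\log(1/\eps))$, although it gives a superconstant gap whenever $k$ grows and $k=\eps^{-o(1)}$. It uses deletions, and says nothing about the insertion-only adversary of \cite{QV,CLM20b}. We prove no lower bound on the tradeoff in Theorem~\ref{thm:i2}. Our structured sample bounds contain powers of $\log n$, which \cite{JO21} avoids. Our constants are large, and we report no experiments.

\subsection{High-Level Argument}

\paragraph{What a Filter Must Certify}
Following \cite{JO20a,CLM20b}, we reweight the batches and consider the matrix $M$ obtained by subtracting the multinomial covariance from the weighted covariance. The weighted mean is accurate once $v^\top Mv$ is small for all $v\in[-1,1]^n$. This is certified by a diagonal matrix $D\succeq M$ of small trace. Conversely, a positive semidefinite $\Sigma$ with bounded diagonal and large $\ip{M,\Sigma}$ exposes bad batches.

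There are two obstacles to speed. First, $M$ is the difference of two matrices that are larger than it by nearly $1/\eps$, so solvers that work to relative accuracy pay powers of $1/\eps$. Second, removing one violation may leave many others. In Euclidean mean estimation, matrix multiplicative weights overcomes both \cite{DHL}. But it produces test matrices of bounded \emph{trace}. Under such a test, an honest batch that happens to contain a few rare symbols looks like an outlier.

\paragraph{Filtering Symbols as Well as Batches}
We maintain a diagonal \emph{envelope} $D$ with $-D\preceq M\preceq D$, and halve its size in each epoch. Within an epoch we run multiplicative weights in the geometry given by $D$. In each round we set aside the symbols on which the test matrix has a large diagonal entry. They carry little of $D$, and what remains is a valid test.

Filtering can then make $M$ very negative in some directions, which would spoil the regret bound. We find the symbols responsible by computing a second envelope, and set them aside as well. The key estimate (Lemma~\ref{lem:delete}) says that no valid test notices the removal of symbols that carry little of $D$. It needs only the one-sided bound $M\preceq D$, which filtering preserves.

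\paragraph{Learning Structured Distributions}
Here the tests are unions of a few intervals, and hence sparse sums of dyadic intervals. Controlling each scale separately would lose a logarithm in the error. We instead run the algorithm once on all dyadic intervals. Its certificate identifies a short list of troublesome intervals and shows that the others are harmless. A second run, on the partition generated by this list, handles the rest.

\paragraph{Splitting Instead of Filtering}
Without an honest majority, we cannot tell which batches to discard. However, every valid test embeds the honest batches in a small ball. So we cut the embedding with a random grid and keep all the pieces. A piece restarts the algorithm only when its size has halved, which keeps the total work nearly linear.

\paragraph{Hiding a Bias in Long Parities}
For the lower bound, the symbols are literals and $\mu$ slightly favors those satisfied by a hidden assignment. By Bernstein's inequality, a small change to the law of a batch moves all of this bias into long parities. The resulting law can be sampled from noisy XOR equations.

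\subsection{Related Work}

The corrected covariance is due to Jain and Orlitsky \cite{JO20a}. Filtering with an unrounded matrix $\Sigma$ is from \cite{CLM20b}. Multiscale representations of intervals appear in \cite{CLM20a,CLM20b}, and a reduction to sparse tests appears in \cite{JO21}. General VC classes are treated, without efficiency, in \cite{JO20b}. Kamath, Majid, Moitra, Mouzakis and Ullman \cite{KMMMU} use a diagonal majorizer inside a sum-of-squares program to obtain private estimators. They also prove the statistical query bound mentioned above, for every $k$. To our knowledge, neither a nearly linear time algorithm nor an algorithm for a dishonest majority was known for this problem.

Fast robust estimation in Euclidean norm was developed in \cite{CDG,DHL}, and our epochs follow \cite{DHL}. An envelope is a Grothendieck factorization. Such factorizations were computed by a first-order method in \cite{Tropp}, and our routine for them is in the style of Arora and Kale \cite{AK}. List-decodable mean estimation goes back to \cite{CSV}. Our splitting steps are relatives of the multifilters of \cite{DKS18,DKKLT}. Theorem~\ref{thm:i2}(b) is the analogue of the Euclidean tradeoff in \cite{KS}, and it uses certifiable multinomial moments as in \cite{CLM20a}. Our lower bound adapts the moment matching of \cite{DKS17,DKS22,KMMMU} so that a reduction can sample the hard instance. For other reductions to robust estimation, see \cite{HL,BB}.

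\paragraph{Roadmap}
Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:cert} gives the procedure that replaces the semidefinite program. Sections~\ref{sec:filter}, \ref{sec:list} and~\ref{sec:hard} prove the three theorems. Appendix~\ref{app:conc} contains the concentration bounds.

\section{Technical Preliminaries}\label{sec:prelim}

\subsection{Notation}
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item $C$ is an absolute constant that may change between uses. $\tO$ hides fixed powers of $\log(nNk/\delta)$, where $\delta\le1/2$ is the failure probability. Arithmetic on real numbers has unit cost.
\item We write $x^{\otimes2}=xx^\top$, $x_+=\max(x,0)$, and $\|A\|$ for the operator norm.
\item $\Pi_H$ is the projection onto the coordinates in $H$, and $A_{\setminus H}=(I-\Pi_H)A(I-\Pi_H)$.
\item A batch is identified with its vector $X_i\in\R^n$ of relative frequencies. For weights $w$, let $\mu(w)=\sum_iw_iX_i/\sum_iw_i$. For a set $P$ of batches, $\mu(P)$ is their mean.
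\item $\|x\|_{\calA_\ell}$ is the maximum of $|x(S)|$ over all unions $S$ of at most $\ell$ intervals of $[n]$.
\end{itemize}

\subsection{The Generative Model}
\begin{definition}
Batches are \emph{$\omega$-diverse from $\mu$} if they are independent and the $i$th consists of $k$ independent draws from some $\mu_i$ with $d_{\rm TV}(\mu_i,\mu)\le\omega$. The batches $X_1,\dots,X_N$ are \emph{$\eps$-corrupted} if an adversary obtains them by inspecting $\omega$-diverse batches $X_1^*,\dots,X_N^*$ and replacing at most $\eps N$ of them. We write $S_G$ and $S_B$ for the unchanged and the replaced indices.
\end{definition}
This includes the insertion-only model. The algorithms are given $\eps$ and $\omega$. We assume that $n\ge2$ is a power of two.

\subsection{Test Matrices}
For a dimension $m$ and an integer $r\ge1$, let
\[
V_r=\{x\in[-1,1]^m:\|x\|_2^2\le r\},\qquad
\calK=\{\Sigma\succeq0:\ \Sigma_{aa}\le1\text{ for all }a,\ \tr\Sigma\le r\}.
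\]
Put $\Kn M=\max_{\Sigma\in\calK}|\ip{M,\Sigma}|$. For a nonnegative diagonal matrix, this is the sum of its $r$ largest entries. If $\Sigma\in\calK$, then $\Sigma_{\setminus H}\in\calK$.

\begin{fact}\label{fact:groth}
For symmetric $M$, $\Kn M\le4\max_{x\in V_r}|x^\top Mx|$.
\end{fact}
\begin{proof}
Write $\Sigma=Q\Sigma'Q$, where $Q=\diag(\sqrt{\Sigma_{aa}})$ and $\Sigma'$ is a correlation matrix. By Grothendieck's inequality, $|\ip{QMQ,\Sigma'}|\le2(Q\sigma)^\top M(Q\sigma')$ for some sign vectors $\sigma,\sigma'$. The last bilinear form equals $x^\top Mx-y^\top My$, where $x,y=Q(\sigma\pm\sigma')/2\in V_r$.
\end{proof}

A \emph{sketch} of $\Sigma$ is a random $q\times m$ matrix $\Phi$ such that each fixed $z$ satisfies
\[
\tfrac12z^\top\Sigma z\le\|\Phi z\|_2^2\le2z^\top\Sigma z
\]
except with probability $e^{-\Omega(q)}$. We use such estimates for only polynomially many vectors, each determined before the sketch is drawn. We take $q=C\log(nNk/\delta)$, so that all of them hold except with probability $\delta/2$. We do not mention this event again.

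\subsection{Structured Distributions and Feature Maps}\label{sec:features}
As in \cite{CLM20a,CLM20b}, learning in total variation reduces to learning in $\calA_\ell$.

\begin{lemma}[{From the analysis of the merging algorithm in \cite{ADLS}}]\label{lem:adls}
There is $\ell=O(s(d+1))$ with the following property. Let $\mu$ be $\eta$-close in total variation to an $s$-piecewise degree-$d$ distribution. Given $N'$ points whose empirical distribution is within $\Delta$ of $\mu$ in $\calA_\ell$, one can compute a piecewise polynomial within $O(\eta+\Delta+\sqrt{\ell/N'})$ of $\mu$ in $L_1$, in time $\tO(N')\poly(d+1)$.
\end{lemma}

We apply this lemma to $Nk$ fresh draws from an $\calA_\ell$ estimate. By the VC inequality, resampling adds error $O(\sqrt{(\ell+\log(1/\delta))/(Nk)})$, which our bounds absorb. So from now on we consider two settings.
\begin{itemize}[leftmargin=*]
\item \emph{Unstructured.} The error norm $\|\cdot\|_*$ is $\|\cdot\|_1$. Set $F_1=I$, $r_1=n$, $\calV=[-1,1]^n$ and $\Gamma^2=Cn$.
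\item \emph{Structured.} The error norm $\|\cdot\|_*$ is $\|\cdot\|_{\calA_\ell}$, with $\ell\le n$. Every point lies in $J=1+\log_2n$ dyadic intervals. Let $F_1x=(x(I)/J)_I$, where $I$ ranges over these intervals. Set $r_1=\ell J^3$, $\Gamma^2=C\ell J^8$ and
\[
\calV=\Big\{v\in[-1,1]^n:\ v=\sum_Ic_I\mathbf 1_I\text{ for some $c$ with }\|c\|_2^2\le8r_1\Big\}.
\]
\end{itemize}
Call a pair $(F,r)$ \emph{admissible} if the columns of $F$ are probability vectors with $O(\log n)$ nonzero entries and $F^\top V_r\subseteq\calV$. In both settings $(F_1,r_1)$ is admissible. In computations we keep only the coordinates on which some $FX_i$ is nonzero, so $m=\tO(Nk)$.

A union of $\ell$ intervals is a disjoint union of at most $2\ell J$ dyadic intervals. Hence, in both settings,
\begin{equation}\label{eq:crude}
\|z\|_*\le(1+\log_2n)\max_{x\in V_{r_1}}\ip{x,F_1z}.
\end{equation}

\section{Certifying Small Variance Without an SDP}\label{sec:cert}

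The procedure in this section does not see the batches. It interacts with a symmetric $m\times m$ matrix $M$ that changes over time and always has $\|M\|\le4$. It may multiply vectors by the current or any earlier value of $M$. It may also call an \emph{update} with a sketch of some $\Sigma\in\calK$.

\begin{definition}\label{def:resp}
The matrix is \emph{$\gamma$-responsive} if:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item an update with $\Sigma$ replaces $M$ by some $M'\preceq M$ with $\ip{M',\Sigma}\le\gamma$;
\item every value of $M$ satisfies $\ip{M,\Sigma'}\ge-\gamma$ for all $\Sigma'\in\calK$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:cert}
Let $r$ and $1/\gamma$ be at most $\poly(nNk)$. Given a $\gamma$-responsive matrix, \textsc{Certify} makes $O(\log(2m)\log(2+r/\gamma))$ updates, performs $\tO(1)$ matrix-vector products, and uses $\tO(m)$ further time. It returns a nonnegative diagonal $D$ with $\Kn D=O(\gamma)$ such that the final $M$ satisfies $M\preceq D$.
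\end{theorem}

Call a diagonal matrix $D$ a \emph{$\lambda$-envelope} of $M$ if
\[
-D\preceq M\preceq D,\qquad\Kn D\le\lambda,\qquad D\succeq\frac\lambda{2r}I.
\]
In particular, $4I$ is always a $4r$-envelope.

\subsection{Multiplicative Weights With Heavy Coordinates}

\begin{lemma}\label{lem:mmw}
Fix constants $\zeta\in(0,1)$ and $\Lambda\ge1$, and let $\kappa=2/\zeta^2$. Let $D\succeq\frac\lambda{2r}I$ be diagonal. Consider $T=O(\log(2m))$ rounds. In round $t$ a learner chooses $U_t\succeq0$ of trace one and a set $H_t\subseteq[m]$. It then receives a symmetric $W_t$ with $\|W_t\|\le\Lambda$, which may depend on these choices. The learner can ensure that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\frac1T\sum_tW_t\preceq(\zeta+\max_t\ip{W_t,U_t})I$;
\item $\tr(D\Pi_{H_t})\le\lambda/\kappa$;
\item $\Sigma_t:=\frac\lambda{2\kappa}(D^{-1/2}U_tD^{-1/2})_{\setminus H_t}\in\calK$.
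\end{enumerate}
Computing $H_t$ and a sketch of $\Sigma_t$ takes $\tO(1)$ products with $W_1,\dots,W_{t-1}$ and $\tO(m)$ further time.
\end{lemma}

\begin{proof}
Let $T=\lceil8\Lambda^2\ln(2m)/\zeta^2\rceil$ and $A_t=\frac\zeta{2\Lambda^2}\sum_{j<t}W_j$. The regret bound for matrix multiplicative weights \cite{AK} holds for arbitrary sequences, and gives
\[
\lambda_{\max}\Big(\frac1T\sum_tW_t\Big)\le\frac1T\sum_t\frac{\ip{W_t,e^{A_t}}}{\tr e^{A_t}}+\frac\zeta2+\frac{2\Lambda^2\ln m}{\zeta T}.
\]
Since $\|A_t\|=O(\log(2m))$, a Taylor polynomial $Y_t$ of degree $O(\log(2m))$ matches each eigenvalue of $e^{A_t/2}$ to within a factor $1\pm\zeta/(100\Lambda)$. Set $U_t=Y_t^2/\tr Y_t^2$. This changes each inner product by at most $\zeta/4$, which proves (a).

Apply $Y_t$ to $q$ Gaussian vectors. By the Johnson--Lindenstrauss lemma, this estimates every $\|Y_te_a\|_2^2$, and hence $\tr Y_t^2$, to within a factor $1\pm0.1$. After normalizing we have numbers $u_a\ge(U_t)_{aa}/2$ that sum to one. Let $H_t=\{a:\lambda u_a>\kappa D_{aa}\}$. Summing over $H_t$ gives (b). Outside $H_t$ we have $\lambda(U_t)_{aa}/D_{aa}\le2\kappa$. Also $\lambda\tr(D^{-1}U_t)\le2r$. These two bounds give (c).

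Finally, take a fresh Gaussian matrix $\Omega$ with $q$ rows. Then $\Omega Y_tD^{-1/2}(I-\Pi_{H_t})$, rescaled using the estimate of $\tr Y_t^2$, is a sketch of $\Sigma_t$.
\end{proof}

\subsection{Computing an Envelope}

\begin{lemma}\label{lem:env}
Let $C_1=2^{17}$. Given a fixed $M$ with $\|M\|\le4$ and a number $\lambda_0\ge\Kn M$, \textsc{Envelope}$(M,\lambda_0)$ returns a $\lambda$-envelope for some $\lambda\le C_1\lambda_0$. It runs $O(\log(2+r/\lambda_0))$ instances of Lemma~\ref{lem:mmw}.
\end{lemma}

\begin{proof}
Start from $4I$. It suffices to turn a $\lambda$-envelope $D$ with $\lambda>C_1\lambda_0$ into a $\lambda/2$-envelope. Let $A=D^{-1/2}MD^{-1/2}$, so $\|A\|\le1$. Run Lemma~\ref{lem:mmw} with $\zeta=1/32$, $\Lambda=1$ and $W_t=A_{\setminus H_t}$. Then
\[
\ip{W_t,U_t}=\frac{2\kappa}\lambda\ip{M,\Sigma_t}\le\frac{2\kappa}{C_1}=\zeta,
\]
so $\frac1T\sum_tW_t\preceq2\zeta I$. For every $x$ and $H$,
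\[
x^\top(A-A_{\setminus H})x\le2\|x\|_2\|\Pi_Hx\|_2+\|\Pi_Hx\|_2^2\le\zeta\|x\|_2^2+\frac2\zeta\|\Pi_Hx\|_2^2 .
\]
Averaging over $H=H_t$ and undoing the scaling gives
\[
M\preceq D_+:=3\zeta D+\frac2{\zeta T}\sum_tD\Pi_{H_t},\qquad
\Kn{D_+}\le3\zeta\lambda+\frac{2\lambda}{\zeta\kappa}=\frac\lambda8 .
\]
The same procedure for $-M$ gives $D_-$. Then $D_++D_-+\frac\lambda{4r}I$ is a $\lambda/2$-envelope.
\end{proof}

\subsection{Key Geometric Lemma}
After an update, the old envelope bounds $M$ only from above. The next lemma shows that this is enough to justify deleting coordinates.

\begin{lemma}\label{lem:delete}
Let $D$ be nonnegative and diagonal, with $M\preceq D$ and $\Kn D\le\lambda$. Let $\theta\le1$. Suppose that $\Kn{D\Pi_H}\le\theta\lambda$, and that $\ip{M,\Sigma}\ge-\theta\lambda$ for all $\Sigma\in\calK$. Then
\[
\Kn{M-M_{\setminus H}}\le5\sqrt\theta\,\lambda .
\]
\end{lemma}

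\begin{proof}
Fix $\Sigma\in\calK$. Put $\Pi=\Pi_H$ and $Q=D-M\succeq0$. Both $\Sigma_{\setminus H}$ and $\Pi\Sigma\Pi$ lie in $\calK$. Therefore
\[
\ip{Q,\Sigma_{\setminus H}}\le2\lambda,\qquad\ip{Q,\Pi\Sigma\Pi}\le2\theta\lambda,\qquad|\ip{M,\Pi\Sigma\Pi}|\le\theta\lambda .
\]
The off-diagonal blocks of $M$ and $-Q$ agree. Cauchy--Schwarz, applied to $Q^{1/2}\Pi\Sigma^{1/2}$ and $Q^{1/2}(I-\Pi)\Sigma^{1/2}$, gives $|\ip{M,\Pi\Sigma(I-\Pi)}|\le2\sqrt\theta\lambda$. The matrix $M-M_{\setminus H}$ consists of two such blocks and the block $\Pi M\Pi$.
\end{proof}

\subsection{Algorithm Specification and Analysis}
Set
\[
\zeta=\frac1{14C_1},\qquad\kappa=\frac2{\zeta^2},\qquad\theta=\Big(\frac\zeta{12\kappa}\Big)^2,\qquad\Lambda=\frac{C_1}\theta .
\]

\paragraph{\textsc{Certify}.} Start with $D=4I$ and $\lambda=4r$. While $\theta\lambda\ge\gamma$, run the following epoch. Then return $D$.
\begin{enumerate}[itemsep=0pt]
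\item Run the learner of Lemma~\ref{lem:mmw}. In round $t$:
\begin{enumerate}[itemsep=0pt]
\item update with a sketch of $\Sigma_t$, and call the new matrix $M_t$;
\item let $D^{(t)}=\textsc{Envelope}(M_t,\lambda)$ and $H'_t=\{a:D^{(t)}_{aa}>\Lambda D_{aa}\}$;
\item give the learner $W_t=(D^{-1/2}M_tD^{-1/2})_{\setminus(H_t\cup H'_t)}$.
\end{enumerate}
\item Replace $D$ and $\lambda$ by the output of $\textsc{Envelope}(M_T,\lambda/(2C_1))$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Suppose $D$ is a $\lambda$-envelope at the start of an epoch. Every $M_t$ satisfies $M_t\preceq D$, and $\ip{M_t,\Sigma}\ge-\theta\lambda$ on $\calK$. Hence $\Kn{M_t}\le\lambda$, and the call in step 1(b) is valid. Outside $H'_t$ we have $D^{(t)}_{aa}\le\Lambda D_{aa}$, so $\|W_t\|\le\Lambda$. Moreover,
\[
\Kn{D\Pi_{H'_t}}\le\frac{\Kn{D^{(t)}}}\Lambda\le\theta\lambda,\qquad
\Kn{D\Pi_{H_t\cup H'_t}}\le\frac\lambda\kappa+\theta\lambda\le\zeta^2\lambda .
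\]
By the update guarantee and Lemma~\ref{lem:delete} applied to $H'_t$,
\[
\ip{W_t,U_t}=\frac{2\kappa}\lambda\ip{(M_t)_{\setminus H'_t},\Sigma_t}\le2\kappa(\theta+5\sqrt\theta)\le\zeta .
\]
So Lemma~\ref{lem:mmw}(a) gives $\frac1T\sum_t(M_t)_{\setminus(H_t\cup H'_t)}\preceq2\zeta D$. Now apply Lemma~\ref{lem:delete} to $H_t\cup H'_t$, with $\zeta^2$ in place of $\theta$. Since $M_T\preceq M_t$, every $\Sigma\in\calK$ satisfies
\[
-\theta\lambda\le\ip{M_T,\Sigma}\le\frac1T\sum_t\ip{M_t,\Sigma}\le2\zeta\lambda+5\zeta\lambda=\frac\lambda{2C_1}.
\]
Thus the call in step 2 is valid, and it at least halves $\lambda$. After $O(\log(2+r/\gamma))$ epochs we have $\lambda<\gamma/\theta$. A product with $W_t$ costs one product with $M_t$, so the resource bounds follow from Lemmas~\ref{lem:mmw} and~\ref{lem:env}.
\end{proof}

\section{Filtering Algorithm and Analysis}\label{sec:filter}

\begin{theorem}\label{thm:main}
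Let $0<\eps\le0.49$. In either setting of Section~\ref{sec:features}, there is an algorithm that takes $N$ $\eps$-corrupted batches, runs in time $\tO(Nk)$, and outputs weights $w$ such that, with probability at least $1-\delta$,
\[
\|\mu(w)-\mu\|_*\le O\left(\omega+\eps\sqrt{\frac{\log(1/\eps)}k}+\sqrt{\frac{\Gamma^2+\log(1/\delta)}{Nk}}\right).
\]
\end{theorem}

In this section we replace $\mu$ by $\frac1N\sum_i\mu_i$. This doubles $\omega$ and changes the error by $O(\omega)$.

\subsection{Deterministic Condition}
Let $\nu$ be the mean of all the input batches. Define
\[
B=\frac{\diag(\nu)-\nu^{\otimes2}}k,\qquad M(w)=\sum_iw_i(X_i-\mu(w))^{\otimes2}-B .
\]
Second moments are smallest around the mean, so
\begin{equation}\label{eq:center}
M(w)\preceq\sum_iw_i(X_i-x)^{\otimes2}-B\qquad\text{for every }x .
\end{equation}
In particular, $w'\le w$ implies $M(w')\preceq M(w)$. Set
\[
\xi=\frac{\Gamma+\sqrt{\log(1/\delta)}}{\sqrt N},\qquad
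\beta=\frac{C\xi}{\sqrt k},\qquad
\gamma=\beta^2+C\Big(\omega^2+\frac{\eps\log(1/\eps)+\xi+\xi^2}k\Big).
\]

\begin{lemma}[Regularity]\label{lem:reg}
With probability $1-\delta/2$, the following hold for every $v\in\calV$, where $z_i^*=\ip{v,X_i^*-\mu}$:
\begin{enumerate}[label=(\Roman*),itemsep=0pt]
\item $|\frac1N\sum_iz_i^*|\le\beta$;
\item $|\frac1N\sum_i(z_i^*)^2-v^\top Bv|\le\gamma$;
\item $\sum_iu_i(z_i^*)^2\le\gamma$ whenever $u\in[0,1/N]^N$ and $\sum_iu_i\le2\eps$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:conc}. We assume (I)--(III) for the rest of the section. Call $w\in[0,1/N]^N$ \emph{safe} if $\sum_{S_G}(1/N-w_i)\le\sum_{S_B}(1/N-w_i)$. Uniform weights are safe. Safe weights put total mass at least $1-2\eps\ge0.02$ on $S_G$.

Write $z_i=\ip{v,X_i-\mu}$ and take $u_i=1/N-w_i\mathbf 1[i\in S_G]$ in (III). Together with Cauchy--Schwarz, this shows that for safe $w$ and $v\in\calV$,
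\begin{equation}\label{eq:good}
\Big|\sum_{S_G}w_iz_i\Big|\le\beta+\sqrt{2\eps\gamma},\qquad
\Big|\sum_{S_G}w_iz_i^2-v^\top Bv\Big|\le2\gamma .
\end{equation}

\begin{lemma}[Soundness]\label{lem:sound}
If $w$ is safe, $v\in\calV$ and $v^\top M(w)v\le O(\gamma)$, then $|\ip{v,\mu(w)-\mu}|=O(\beta+\sqrt{\eps\gamma})$.
\end{lemma}

\begin{proof}
Let $\Delta=|\ip{v,\mu(w)-\mu}|$, $a=\sum_iw_i$ and $b=\sum_{S_B}w_i\le\eps$. We have
\[
\sum_iw_iz_i^2=v^\top M(w)v+v^\top Bv+a\Delta^2 .
\]
By \eqref{eq:good}, $\sum_{S_B}w_iz_i^2\le O(\gamma)+a\Delta^2$. Cauchy--Schwarz on $S_B$ now gives
\[
a\Delta\le\beta+O(\sqrt{\eps\gamma})+\sqrt{ab}\,\Delta .
\]
Finally, $a-\sqrt{ab}\ge(a-b)/2\ge0.01$.
\end{proof}

\subsection{The Filter}
Fix an admissible pair $(F,r)$. Given safe weights $w$ and a sketch $\Phi$ of $\Sigma\in\calK$, the filter acts as follows. Step 3 is the usual downweighting rule \cite{CSV,DHL}.
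\begin{enumerate}[itemsep=0pt]
\item Compute $y_i=\Phi FX_i$, and let $c$ be the coordinatewise median of all $N$ of these vectors.
\item Set $\tau_i=(\|y_i-c\|_2^2-4000\gamma/\eps)_+$. If $\sum_iw_i\tau_i\le32\gamma$, stop.
\item Let $\tau_{\max}=\max_i\tau_i$. Replace $w_i$ by $w_i(1-\tau_i/\tau_{\max})^j$, for the least $j$ that makes $\sum_iw_i\tau_i\le32\gamma$.
\end{enumerate}

\begin{lemma}[Progress]\label{lem:progress}
The filter takes time $\tO(Nk)$ and keeps the weights safe. With the filter as its update, $FM(w)F^\top$ is $O(\gamma)$-responsive.
\end{lemma}

\begin{proof}
Let $h_i=\ip{\Sigma,(F(X_i-\mu))^{\otimes2}}$, and define $h_i^*$ in the same way from $X_i^*$. Note that $h_i\le4$. We have $v^\top Bv\le1/k$ on $\calV$. So (II) and Fact~\ref{fact:groth} give
\begin{equation}\label{eq:h}
\frac1N\sum_ih_i^*\le\ip{FBF^\top,\Sigma}+4\gamma\le\frac4k+4\gamma\le\frac{8\gamma}\eps .
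\end{equation}
Likewise $\sum_iu_ih_i^*\le4\gamma$ for all $u$ as in (III). It follows that fewer than $\eps N$ indices have $h_i^*>4\gamma/\eps$, and then that
\begin{equation}\label{eq:excess}
\frac1N\sum_i(h_i^*-4\gamma/\eps)_+\le4\gamma .
\end{equation}

Let $y=\Phi F\mu$. In each coordinate, at least $0.01N$ honest points are as far from $y$ as the median is. Summing over coordinates gives
\[
\|c-y\|_2^2\le\frac{100}N\sum_{S_G}\|y_i-y\|_2^2\le\frac{1600\gamma}\eps .
\]
Since $\|y_i-c\|_2^2\le4h_i+2\|c-y\|_2^2$, we get $\tau_i\le4(h_i-4\gamma/\eps)_+$. By \eqref{eq:excess}, honest batches contribute at most $16\gamma$ to $\sum_iw_i\tau_i$. Each of the $j$ multiplications happens while this sum exceeds $32\gamma$. It therefore removes more bad weight than good weight, and the weights stay safe. Also $\tau_i(1-\tau_i/\tau_{\max})^j\le\tau_{\max}/j\le16/j$, so binary search finds $j$ in $\tO(1)$ passes.

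We now check Definition~\ref{def:resp}. The matrix decreases because the weights do. We have $h_i\le2\|y_i-y\|_2^2\le4\tau_i+O(\gamma/\eps)$, so the new weights satisfy $\sum_{S_B}w_ih_i=O(\gamma)$. By \eqref{eq:center} with $x=\mu$ and by \eqref{eq:h},
\[
\ip{FM(w)F^\top,\Sigma}\le\sum_iw_ih_i-\ip{FBF^\top,\Sigma}\le O(\gamma).
\]
For the lower bound, let $w'$ be the restriction of a safe $w$ to $S_G$. By \eqref{eq:good}, every $v\in\calV$ has
\[
|v^\top M(w')v|\le2\gamma+50(\beta+\sqrt{2\eps\gamma})^2=O(\gamma).
\]
Fact~\ref{fact:groth} and $M(w)\succeq M(w')$ give condition (ii). Lastly, $\|Fx\|_2\le\|x\|_1$. So $FM(w)F^\top$ is a difference of positive semidefinite matrices with norms at most $4$ and $1$, and its norm is at most $4$.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $FX_i$ has $\tO(k)$ nonzero entries, so a product with $FM(w)F^\top$ takes time $\tO(Nk)$. Thus a call to \textsc{Certify} takes time $\tO(Nk)$. Since $\sqrt{\eps\xi}\le\eps+\xi$, the quantity $\beta+\sqrt{\eps\gamma}$ is bounded by the claimed error.

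Start from uniform weights and run \textsc{Certify} with $(F_1,r_1)$. This gives
\[
F_1M(w)F_1^\top\preceq D,\qquad\Kn D=O(\gamma).
\]
In the unstructured setting, Lemma~\ref{lem:sound} now applies to every $v\in[-1,1]^n$, and we are done.

In the structured setting, call the $r_1$ dyadic intervals with the largest entries of $D$ \emph{heavy}, and the others \emph{light}. A light interval has $D_{II}=O(\gamma/r_1)$. Let $\mathcal H$ consist of the heavy intervals and $[n]$. Assign each point to the smallest member of $\mathcal H$ that contains it. This partitions $[n]$ into at most $r_1+1$ cells. Let $F_2$ map a vector to its masses on these cells.

The pair $(F_2,r_1+1)$ is admissible. Indeed, for $x\in[-1,1]^{\mathcal H}$,
\[
F_2^\top x=\sum_{I\in\mathcal H}(x_I-x_{I'})\mathbf 1_I ,
\]
where $I'$ is the parent of $I$ in $\mathcal H$ and $x_{I'}=0$ at the root. The squared coefficients sum to at most $4(r_1+1)\le8r_1$. Run \textsc{Certify} with this pair, starting from the current weights, and output the result. The first certificate remains valid because $M(w)$ only decreases.

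Let $S$ be a union of $\ell$ intervals, and split it into at most $2\ell J$ disjoint dyadic intervals. Write $\mathbf 1_S=v+v'$, where $v$ collects the heavy intervals and $v'$ the light ones. Both lie in $\calV$. The vector $v$ is constant on cells, so the second certificate gives $v^\top M(w)v\le O(\gamma)$. Next, $v'=JF_1^\top x$, where $x$ is the indicator of at most $2\ell J$ light coordinates. So the first certificate gives
\[
v'^\top M(w)v'\le J^2\cdot2\ell J\cdot O(\gamma/r_1)=O(\gamma).
\]
Applying Lemma~\ref{lem:sound} to $v$ and $v'$ completes the proof.
\end{proof}

\section{Learning Without an Honest Majority}\label{sec:list}

Now the input contains a set $S_G$ of batches that are $\omega$-diverse from $\mu$. All the other batches are arbitrary, and may depend on those in $S_G$.

\begin{theorem}\label{thm:list}
In either setting of Section~\ref{sec:features}, one can partition the batches so that, with probability at least $0.9$, some part $P$ contains $99\%$ of $S_G$ and satisfies the following.
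\begin{enumerate}[label=(\alph*)]
\item In time $\tO(Nk)$, provided $|S_G|\ge\Gamma^2$:
\[
\|\mu(P)-\mu\|_*\le\tO\big(\omega+1/\sqrt k\big)\,(|P|/|S_G|)^{1/2}.
\]
\item For any integer $p\ge1$, in time $(Nk\log n)^{O(p)}$, provided $|S_G|\ge r_1^{2p}$:
\[
\|\mu(P)-\mu\|_*\le\tO\big(p\,\omega+p^{3/2}/\sqrt k\big)\,(|P|/|S_G|)^{1/(2p)}.
\]
\end{enumerate}
\end{theorem}

If $|S_G|\ge\alpha N$, we list the means of the parts of size at least $0.99\alpha N$. There are at most $1.02/\alpha$ of them. Throughout this section, $(F,r)=(F_1,r_1)$ and $\delta=0.01$.

Both algorithms split sets of batches by geometric rules. For the analysis we treat $\mu$ as an extra point that obeys the same rules without influencing them. An honest batch is \emph{lost} when it is first separated from $\mu$. We will show that the expected fraction of $S_G$ that is lost is at most $1/2000$. By Markov's inequality, the final part containing $\mu$ then holds $99\%$ of $S_G$ with probability at least $0.95$.

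\subsection{Nearly Linear Time}
Let $\sigma=C(\omega+1/\sqrt k)$. Appendix~\ref{app:conc} shows that, with probability $0.99$,
\begin{equation}\label{eq:rad}
\avg_{i\in S_G}\ip{\Sigma,(F(X_i-\mu))^{\otimes2}}\le\sigma^2\qquad\text{for all }\Sigma\in\calK .
\end{equation}
Let $b\ge\sigma$ be a grid width, to be chosen below.

\paragraph{\textsc{Cluster}$(P_0)$.} Set $P=P_0$, and keep only the coordinates that occur in $P_0$. Run \textsc{Certify} with $\gamma=2qb^2$ on
\[
M(P)=\frac1{|P_0|}\sum_{i\in P}(F(X_i-\mu(P)))^{\otimes2}.
\]
Answer an update with sketch $\Phi$ as follows.
\begin{enumerate}[itemsep=0pt]
\item Draw a uniformly shifted grid of width $b$ in $\R^q$. Split $P$ by the cell that contains $\Phi FX_i$.
\item Call \textsc{Cluster} on each piece of size at most $|P_0|/2$.
\item If a larger piece exists, it becomes $P$. Otherwise end this call.
\end{enumerate}
If \textsc{Certify} finishes, output $P$ as a part.

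\begin{proof}[Proof of Theorem~\ref{thm:list}(a)]
Run \textsc{Cluster}$([N])$. Two batches in one cell satisfy $\ip{\Sigma,(F(X_i-X_j))^{\otimes2}}\le2qb^2$. So $\ip{M(P),\Sigma}\le\gamma$ after an update. Also, $M(P)$ is positive semidefinite, has norm at most $4$, and decreases as $P$ shrinks. Hence it is $\gamma$-responsive.

A call takes time $\tO(|P_0|k)$, apart from its recursive calls. The calls at one depth work on disjoint sets, and the depth is at most $1+\log_2N$. So the total time is $\tO(Nk)$. Since $\gamma\ge1/k$, any point meets at most $T_0=\tO(1)$ grids, where the bound $T_0$ does not depend on $b$.

A grid separates $X_i$ from $\mu$ with probability at most
\[
\|\Phi F(X_i-\mu)\|_1/b\le\sqrt q\,\|\Phi F(X_i-\mu)\|_2/b .
\]
By \eqref{eq:rad}, each grid met by $\mu$ loses an expected fraction at most $\sqrt{2q}\,\sigma/b$ of $S_G$. Choosing $b=2000T_0\sqrt{2q}\,\sigma=\tO(\sigma)$ gives the required bound on the total loss.

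Let $P$ be a part containing $99\%$ of $S_G$, and put $P'=P\cap S_G$. Since $|P_0|\le2|P|$, Theorem~\ref{thm:cert} gives $\avg_P\ip{x,F(X_i-\mu(P))}^2=O(\gamma)$ for all $x\in V_r$. By Cauchy--Schwarz and \eqref{eq:rad},
\[
|\ip{x,F(\mu(P')-\mu(P))}|\le O\big(\sqrt{\gamma|P|/|S_G|}\big),\qquad|\ip{x,F(\mu(P')-\mu)}|\le2\sigma .
\]
Now use \eqref{eq:crude} and $\gamma=\tO(\sigma^2)$.
\end{proof}

\subsection{Higher Moments}
Let $\pE$ range over the degree-$2p$ pseudoexpectations that satisfy $x_a^2\le1$ and $\|x\|_2^2\le r$. That is, $\pE$ is a linear functional with $\pE1=1$ that is nonnegative on squares, and on squares multiplied by $1-x_a^2$ or $r-\|x\|_2^2$. Evaluation at a point of $V_r$ is an example. One can optimize over $\pE$ by a semidefinite program of size $m^{O(p)}$. Define
\[
\|z\|_{\pE}=\big(\pE\ip{x,Fz}^{2p}\big)^{1/(2p)} .
\]

\begin{lemma}\label{lem:sos}
Each $\|\cdot\|_{\pE}$ is a seminorm. Let $\sigma=C(\omega+\sqrt{p/k})$. If $|S_G|\ge r^{2p}$, then with probability $0.99$, every $\pE$ satisfies $\avg_{S_G}\|X_i-\mu\|_{\pE}^{2p}\le\sigma^{2p}$.
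\end{lemma}

The proof is in Appendix~\ref{app:conc}. Let $\zeta=1/(C\ln(2N))$ and $R=5p\sigma/\zeta^2$.

\paragraph{\textsc{Split}$(P)$.} Solve the semidefinite program to constant relative accuracy. Either it shows that $\avg_P\|X_i-\mu(P)\|_{\pE}^{2p}\le(8R)^{2p}$ for every $\pE$, and we output $P$. Or it finds a $\pE$ for which this average is at least $(4R)^{2p}$. In that case, measure distances with $\|\cdot\|_{\pE}$, divide $P$ as follows, and recurse on every piece.
\begin{enumerate}
\item Suppose no batch of $P$ has more than half of $P$ within distance $R$. Draw $\rho$ uniformly from $[R/2,R]$ and order $P$ at random. Assign each point to the first batch within distance $\rho$ of it.
\item Otherwise, let $c$ be such a batch. Put $g_i=(\|X_i-c\|_{\pE}^{2p}-R^{2p})_+$ and $Z=\max_Pg_i$. Draw $u$ uniformly from $(0,Z)$, and split $P$ according to whether $g_i>u$.
\end{enumerate}

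\begin{proof}[Proof of Theorem~\ref{thm:list}(b)]
Run \textsc{Split}$([N])$. Consider a step on the set that contains $\mu$, and let $\Delta_i=\|X_i-\mu\|_{\pE}$.

The first rule is the partition of \cite{CKR}. It separates $X_i$ from $\mu$ with probability $O(\Delta_i\log(2N)/R)$. To see this, sort the centers by their distance to the pair $\{X_i,\mu\}$. The $j$th center covers exactly one of the two with probability at most $2\Delta_i/R$. Given this, it precedes all the closer centers with probability at most $1/j$. Every piece has size at most $|P|/2$, so $\mu$ meets this rule at most $\log_2N$ times. Its total expected loss is $O(\sigma\log^2(2N)/R)$.

For the second rule, the triangle inequality and Jensen's inequality give $\avg_P\|X_i-c\|_{\pE}^{2p}\ge(2R)^{2p}$. Thus $\avg_Pg_i\ge3R^{2p}$, and both pieces are nonempty. Let $\rho_i$ and $\rho_0$ be the distances from $c$ to $X_i$ and to $\mu$, clipped to the interval $[R,(R^{2p}+Z)^{1/(2p)}]$. Then $|\rho_i-\rho_0|\le\Delta_i$. Put $g_0=\rho_0^{2p}-R^{2p}$. Batch $i$ is separated from $\mu$ with probability $|g_i-g_0|/Z$.

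Let $a=\avg_P|g_i-g_0|$. Half of the $g_i$ vanish, so $g_0\le2a$. Also $3R^{2p}\le\avg_Pg_i\le a+g_0\le3a$. Hence $R^{2p}\le a$ and $\rho_0^{2p}\le3a$. By considering whether or not $\Delta_i\le\zeta\rho_0/(4p)$, we get
\[
|g_i-g_0|=|\rho_i^{2p}-\rho_0^{2p}|\le\zeta\rho_0^{2p}+(5p\Delta_i/\zeta)^{2p}.
\]
By Lemma~\ref{lem:sos}, the expected fraction of $S_G$ lost in this step is at most
\[
\big(3\zeta a+(\zeta R)^{2p}\big)/Z\le4\zeta a/Z .
\]
On the other hand, the piece $P''$ that contains $\mu$ satisfies
\[
\E\ln(|P|/|P''|)\ge\E(1-|P''|/|P|)=a/Z .
\]
These logarithms sum to at most $\ln N$. So the total expected loss from the second rule is at most $4\zeta\ln N$. For a large enough constant in $\zeta$, the two rules together lose at most $1/2000$ in expectation.

Every step divides a set properly, so there are fewer than $N$ steps, and the time bound follows. Let $P$ be a final part containing $99\%$ of $S_G$, and put $P'=P\cap S_G$. For $x\in V_r$, H\"older's inequality gives
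\[
|\ip{x,F(\mu(P')-\mu(P))}|\le8R\,(|P|/|P'|)^{1/(2p)},\qquad|\ip{x,F(\mu(P')-\mu)}|\le2\sigma .
\]
The theorem follows from \eqref{eq:crude}.
\end{proof}

\section{A Lower Bound for Polynomial-Time Algorithms}\label{sec:hard}

A \emph{noisy $u$-XOR equation} with secret $\sigma\in\{\pm1\}^n$ and bias $\rho$ consists of $u$ distinct random indices $a_1,\dots,a_u$ and a sign $y$ with conditional mean $\rho\prod_j\sigma_{a_j}$.

\begin{assumption}[Noisy XOR]\label{ass:xor}
For every $C$ there are constants $u\ge3$ and $\rho\in(0,1)$ with the following property. No polynomial-time algorithm distinguishes, with advantage $\Omega(1)$, between $n^C$ independent equations with a common uniformly random secret and $n^C$ equations with uniformly random signs.
\end{assumption}

This is a standard assumption, also known as sparse LPN; see \cite{Ale,ABW} and the account in \cite{BBTV}. The known polynomial-time algorithms need about $n^{u/2}$ equations. The easy instances found in \cite{BLRS} have specially constructed index sets, whereas ours are random.

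\begin{theorem}\label{thm:hard}
Under Assumption~\ref{ass:xor}, for every $C$ there is $c>0$ such that the following holds. Fix $\eps\in(0,1/2)$ and integers $1\le L\le k$ with $(2k/L)^L\le\eps^{-c}$. No polynomial-time algorithm, given $n^C$ $\eps$-corrupted batches of size $k$ with $\omega=0$, learns every distribution on $[n]$ to $L_1$ error $c\,\eps\sqrt{L/k}$ with probability $2/3$ for all large $n$.
\end{theorem}

For small $\eps$ and $k=O(\log(1/\eps))$ we may take $L=\Omega(k)$, which gives Theorem~\ref{thm:i3}. If $k$ grows and $k=\eps^{-o(1)}$, we may let $L$ grow too.

We use the domain $[n]\times\{\pm1\}$ and the distribution
\[
\mu_\sigma(a,b)=\frac{1+\tau b\sigma_a}{2n},\qquad\text{where}\quad m=u^2,\quad\theta_0=\sqrt{L/k},\quad\tau=\frac{\eps\theta_0}{4m}.
\]
For a batch $((a_j,b_j))_{j\le k}$, let $z_j=b_j\sigma_{a_j}$ and $z^S=\prod_{j\in S}z_j$. Densities and $L_p$ norms are taken relative to a uniform batch. An honest batch has density $\prod_j(1+\tau z_j)$.

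\begin{lemma}\label{lem:gadget}
If $c$ is small enough in terms of $\rho$, there are coefficients $f_S$, not depending on $n$ or $\sigma$, with $\sum_S|f_S|\rho^{-|S|}\le1$, such that the density $1+\sum_{|S|>m}f_Sz^S$ is within total variation distance $0.3\eps$ of $\mu_\sigma^{\otimes k}$.
\end{lemma}

\begin{proof}
Bernstein's inequality says that every polynomial $Q$ of degree at most $m$ satisfies $|Q'(0)|\le(m/\theta_0)\max_{|\theta|\le\theta_0}|Q(\theta)|$. By duality, there is a signed measure $\pi$ on $[-\theta_0,\theta_0]$ of total variation at most $m/\theta_0$ whose moments satisfy $\pi_j=\mathbf 1[j=1]$ for $0\le j\le m$. All its moments satisfy $|\pi_j|\le(m/\theta_0)\theta_0^j$.

Let $e_j(z)=\sum_{|S|=j}z^S$. Then
\[
\sum_j\pi_je_j(z)=\int\prod_{i\le k}(1+\theta z_i)\,d\pi(\theta).
\]
The integrand is a density, so this function has $L_1$ norm at most $m/\theta_0$. Its terms of degree above $8L$ have squared $L_2$ norm at most $(m/\theta_0)^2\sum_{j>8L}L^j/j!\le(m/\theta_0)^2$. Hence $g=\sum_{j\le8L}\pi_je_j$ satisfies $\tau\|g\|_1\le\eps/2$.

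Define $f_S$ by $\sum_Sf_Sz^S=\tau(e_1-g)$. These coefficients vanish for $|S|\le m$. Moreover,
\[
\sum_S|f_S|\rho^{-|S|}\le\frac\eps4\,\rho^{-8L}\sum_{j\le8L}\binom kj\le\eps\,\rho^{-8L}e^L(k/L)^{8L}\le\eps\,(2k/L)^{L/c}\le1 .
\]
Finally, $\eps L\le1$, so $k\tau^2\le\eps/16$. By orthogonality,
\[
\Big\|\prod_j(1+\tau z_j)-1-\tau e_1\Big\|_2^2=(1+\tau^2)^k-1-k\tau^2\le(k\tau^2)^2 .
\]
The total variation distance is therefore at most $\frac12(\eps/2+\eps/16)<0.3\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $u$ and $\rho$ from Assumption~\ref{ass:xor} with exponent $C+2$, and suppose a learner exists. The $f_S$ are constants, so sufficiently accurate approximations to them can be built into the reduction.

We first produce equations of every length $j$ with $m<j\le k$. Try both values of $\sigma_1$. For the right value, waiting for an equation whose last index is $1$ yields an equation of length $u-1$. Every $j>u^2$ is a sum of copies of $u$ and $u-1$. Concatenating equations and multiplying their signs gives an equation of length $j$ with a known bias that is at least $\rho^j$. Extra noise makes the bias exactly $\rho^j$. The indices are within total variation distance $O(k^2/n)$ of independent uniform indices.

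To produce a batch, pick $S$ with probability $|f_S|\rho^{-|S|}$. With the remaining probability, output a uniform batch. Given $S$, take an equation of length $|S|$ with sign $y$, and place its indices in the positions $S$. Draw the other indices uniformly. Draw the signs $b_j$ uniformly subject to $y\prod_{j\in S}b_j=\operatorname{sign}f_S$.

If the indices were exactly uniform, the batch would have density $1+\operatorname{sign}(f_S)\rho^{|S|}z^S$ given $S$, and $1+\sum_Sf_Sz^S$ overall. So for large $n$ our batches are independent, and each is within distance $\eps/3$ of $\mu_\sigma^{\otimes k}$. With probability $1-o(1)$, producing $(2n)^C$ of them uses $O(n^{C+1})$ equations.

Couple each batch optimally with an honest one. By Markov's inequality, at most an $\eps$-fraction differ with probability at least $2/3$. Consider the adversary that makes these changes when they fit its budget, and otherwise does nothing. The learner succeeds against it with probability $2/3$. Hence, if $c\le1/(16m)$, the learner run on our batches returns $\hat\mu$ with $\|\hat\mu-\mu_\sigma\|_1\le\tau/4$ with probability at least $1/3-o(1)$.

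Let $\hat\sigma_a$ be the sign of $\hat\mu(a,1)-\hat\mu(a,-1)$. Each wrong coordinate contributes at least $\tau/n$ to the error, so $\ip{\hat\sigma,\sigma}\ge n/2$. On a fresh equation, $y\prod_j\hat\sigma_{a_j}$ then has mean at least $\rho2^{-u}-o(1)$. If the signs are random, it has mean zero for every $\hat\sigma$. Testing both candidates on $n$ fresh equations gives advantage $1/3-o(1)$, which contradicts Assumption~\ref{ass:xor}.
\end{proof}

\begin{thebibliography}{KMMMU26}\small
\bibitem[ABW10]{ABW} B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. STOC 2010.
\bibitem[ADLS17]{ADLS} J. Acharya, I. Diakonikolas, J. Li, L. Schmidt. Sample-optimal density estimation in nearly-linear time. SODA 2017.
\bibitem[AK07]{AK} S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC 2007.
\bibitem[Ale03]{Ale} M. Alekhnovich. More on average case vs approximation complexity. FOCS 2003.
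\bibitem[BB20]{BB} M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT 2020.
\bibitem[BBTV24]{BBTV} K. Bangachev, G. Bresler, S. Tiegel, V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.
\bibitem[BLRS26]{BLRS} J. B{\l}asiok, P. Lou, A. Rosen, M. Sudan. Expanders meet Reed--Muller: easy instances of noisy $k$-XOR. arXiv:2604.04188.
\bibitem[CDG19]{CDG} Y. Cheng, I. Diakonikolas, R. Ge. High-dimensional robust mean estimation in nearly-linear time. SODA 2019.
\bibitem[CKR01]{CKR} G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. SODA 2001.
\bibitem[CLM20a]{CLM20a} S. Chen, J. Li, A. Moitra. Efficiently learning structured distributions from untrusted batches. STOC 2020.
\bibitem[CLM20b]{CLM20b} S. Chen, J. Li, A. Moitra. Learning structured distributions from untrusted batches: faster and simpler. NeurIPS 2020.
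\bibitem[CSV17]{CSV} M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC 2017.
\bibitem[DHL19]{DHL} Y. Dong, S. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS 2019.
\bibitem[Dir15]{Dirksen} S. Dirksen. Tail bounds via generic chaining. Electronic Journal of Probability 20, 2015.
\bibitem[DKKLT22]{DKKLT} I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, K. Tian. Clustering mixture models in almost-linear time via list-decodable mean estimation. STOC 2022.
\bibitem[DKS17]{DKS17} I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.
\bibitem[DKS18]{DKS18} I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC 2018.
\bibitem[DKS22]{DKS22} I. Diakonikolas, D. Kane, Y. Sun. Optimal SQ lower bounds for robustly learning discrete product distributions and Ising models. COLT 2022.
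\bibitem[HL19]{HL} S. Hopkins, J. Li. How hard is robust mean estimation? COLT 2019.
\bibitem[JO20a]{JO20a} A. Jain, A. Orlitsky. Optimal robust learning of discrete distributions from batches. ICML 2020.
\bibitem[JO20b]{JO20b} A. Jain, A. Orlitsky. A general method for robust learning from batches. NeurIPS 2020.
\bibitem[JO21]{JO21} A. Jain, A. Orlitsky. Robust density estimation from batches: the best things in life are (nearly) free. ICML 2021.
\bibitem[KMMMU26]{KMMMU} G. Kamath, M. Majid, A. Moitra, A. Mouzakis, J. Ullman. Efficient and optimal learning of discrete distributions with person-level privacy. arXiv:2610.31612.
\bibitem[KS17]{KS} P. Kothari, J. Steinhardt. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465.
\bibitem[QV18]{QV} M. Qiao, G. Valiant. Learning discrete distributions from untrusted batches. ITCS 2018.
\bibitem[Tro09]{Tropp} J. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. SODA 2009.
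\end{thebibliography}

\appendix
\section{Concentration}\label{app:conc}

\subsection{Technical Ingredients}
Let $\mathcal N(u)$ be the covering number of $\calV$ at radius $u$ in $\|\cdot\|_\infty$.

\begin{lemma}\label{lem:net}
$\int_0^1\sqrt{\log\mathcal N(u)}\,du\le\Gamma$.
\end{lemma}

\begin{proof}
We always have $\mathcal N(u)\le(3/u)^n$. This settles the unstructured setting, and shows that radii below $1/n$ contribute $O(1)$. In the structured setting, round each $c_I$ toward zero to a multiple of $u/J$. This changes $v$ by at most $u$. The integer multipliers have $L_1$ norm at most their squared $L_2$ norm, which is at most $8r_1J^2/u^2$. There are fewer than $2n$ dyadic intervals, so $\mathcal N(u)\le(4n)^{8r_1J^2/u^2}$. Integrating from $1/n$ to $1$ gives $O(\sqrt{r_1J^5})=O(\sqrt{\ell J^8})$.
\end{proof}

\begin{fact}\label{fact:chain}
Let $(Y_i(v))_{v\in\calV}$, for $i\le N$, be independent processes with $Y_i(0)=0$ and sub-Gaussian increments $\|Y_i(v)-Y_i(v')\|_{\psi_2}\le a\|v-v'\|_\infty$. With probability $1-\delta/10$, every $v\in\calV$ satisfies
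\[
\Big|\frac1N\sum_i\big(Y_i(v)-\E Y_i(v)\big)\Big|\le Ca\xi,\qquad
\Big|\frac1N\sum_i\big(Y_i(v)^2-\E Y_i(v)^2\big)\Big|\le Ca^2(\xi+\xi^2).
\]
\end{fact}

The first bound is Dudley's inequality. The second is \cite[Theorem 5.5]{Dirksen}, with the $\gamma_2$ functional bounded by the entropy integral of Lemma~\ref{lem:net}.

\subsection{Proofs of Lemma~\ref{lem:reg} and Inequality \eqref{eq:rad}}
Let $Z_i(v)=\ip{v,X_i^*-\mu_i}$ and $b_i(v)=\ip{v,\mu_i-\mu}$. Then $z_i^*=Z_i+b_i$, $\sum_ib_i=0$ and $|b_i(v)|\le4\omega\|v\|_\infty$. By Hoeffding's inequality, Fact~\ref{fact:chain} applies to $Z_i$ with $a=C/\sqrt k$. This gives (I).

For (II), the same fact shows that $\frac1N\sum_iZ_i^2$ is within $C(\xi+\xi^2)/k$ of
\[
\frac1{Nk}\sum_i\Var_{\mu_i}(v)=\frac1k\Big(\Var_\mu(v)-\frac1N\sum_ib_i^2\Big).
\]
The process $Z_i(v)b_i(v)$ is centered and satisfies the hypothesis with $a=C\omega/\sqrt k$. So its average is $O(\omega\xi/\sqrt k)=O(\omega^2+\xi^2/k)$. The average of $b_i^2$ is $O(\omega^2)$.

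It remains to compare $\Var_\mu(v)$ with $k\,v^\top Bv=\Var_\nu(v)$. The vector $\nu$ is within $2\eps$ in $L_1$ of the mean of the $X_i^*$. Apply Fact~\ref{fact:chain} to $Z_i(v)$ and to $Z_i(v^2)$, where the square is taken entrywise. This gives $|\Var_\nu(v)-\Var_\mu(v)|=O(\eps+\xi)$, and (II) follows.

For (III), let $t=\sqrt{2\ln(1/\eps)/k}$ and $Y_i=(|Z_i|-t)_+$. The increments of $Y_i$ are dominated by those of $Z_i$. Hoeffding's inequality gives
\[
\E Y_i^2\le\int_0^\infty4y\,e^{-k(t+y)^2/2}\,dy\le4\eps/k .
\]
So $\frac1N\sum_iY_i^2\le C(\eps+\xi+\xi^2)/k$ on $\calV$. Now (III) follows from $(z_i^*)^2\le3(t^2+Y_i^2+b_i^2)$.

For \eqref{eq:rad}, apply Fact~\ref{fact:chain} to the batches in $S_G$, for which $\xi=O(1)$. It gives $\avg_{S_G}Z_i^2=O(1/k)$, and hence $\avg_{S_G}\ip{v,X_i-\mu}^2=O(\omega^2+1/k)$ on $\calV$. Fact~\ref{fact:groth} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:sos}}
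For $\theta\in(0,1)$, the binary form $\theta^{1-2p}a^{2p}+(1-\theta)^{1-2p}b^{2p}-(a+b)^{2p}$ is nonnegative, and so it is a sum of squares. Applying $\pE$ and optimizing over $\theta$ gives the triangle inequality.

For a probability vector $\pi$,
\[
1-\ip{x,\pi}^2=\sum_a\pi_a(1-x_a^2)+\sum_a\pi_a(x_a-\ip{x,\pi})^2 .
\]
Removing one factor at a time, we get $\pE\prod_{j\le p}\ip{x,Fe_{a_j}}^2\le1$ for all $a_1,\dots,a_p$. In the same way, $\pE\|x\|_2^{2p}\le r^p$. In particular $\|e_a\|_{\pE}\le1$, and therefore $\|\mu_i-\mu\|_{\pE}\le2\omega$.

Let $a_1,\dots,a_k$ be the samples in an honest batch, and let $\varsigma_1,\dots,\varsigma_k$ be independent random signs. Symmetrize and expand. Only the terms with all exponents even survive, so for each fixed $\pE$,
\[
\E\|X_i-\mu_i\|_{\pE}^{2p}\le\Big(\frac2k\Big)^{2p}\E\Big\|\sum_j\varsigma_je_{a_j}\Big\|_{\pE}^{2p}
\le\Big(\frac2k\Big)^{2p}\E\Big(\sum_j\varsigma_j\Big)^{2p}\le\Big(\frac{8p}k\Big)^p .
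\]

To make this uniform in $\pE$, let $y_i=F(X_i-\mu_i)$ and $E=\avg_{S_G}(y_i^{\otimes2p}-\E y_i^{\otimes2p})$. Each $y_i$ is an average of $k$ independent centered vectors of Euclidean norm at most $2$. Hence $\E\|y_i\|_2^{4p}\le(Cp/k)^{2p}$, and $\E\|E\|_2^2\le(Cp/k)^{2p}/|S_G|$.

The tensor $\pE x^{\otimes2p}$ flattens to a positive semidefinite matrix of trace at most $r^p$, so its Euclidean norm is at most $r^p$. By Markov's inequality and $|S_G|\ge r^{2p}$, with probability $0.99$ we have $|\ip{\pE x^{\otimes2p},E}|\le10(Cp/k)^p$ for every $\pE$. Thus $\avg_{S_G}\|X_i-\mu_i\|_{\pE}^{2p}\le(Cp/k)^p$, and the triangle inequality completes the proof. \qed

\end{document}
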